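# A short proof that fictitious play need not converge in 2 × 2 × 2 stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract** Schoenmakers, Flesch and Thuijsman showed that their fictitious play process for limiting average stochastic games can fail to converge with 2 players, 2 states and 2 actions per player in each state, even if the stationary equilibrium is unique. We give a shorter proof, for the same game and the same starting actions, with arbitrary tie-breaking. Their geometric analysis of trajectories and orbits is replaced by one induction on a 4 × 4 table of integers.

**Keywords** Stochastic games · Fictitious play · Non-convergence

## 1 Introduction

A two-player stochastic game has finitely many states, and in each state each player has finitely many actions. At every stage the players choose actions simultaneously. The current state $s$ and the chosen actions determine a payoff $r_{i,s}$ for each player $i$ and a probability distribution for the next state. Player $i$ maximizes the *limiting average reward* $\gamma_i$, the lower limit of the expected average payoff over the first $m$ stages as $m\to\infty$. An *equilibrium* is a pair of strategies that are best replies to each other from every initial state.

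A *stationary* strategy assigns a fixed mixed action to each state, and it is *pure* if it never randomizes. We use one standard fact: against any stationary strategy, some pure stationary strategy is a best reply among all strategies, from every initial state (cf. Hordijk et al. 1983). Best replies to stationary strategies can therefore be found by comparing stationary strategies only.

The *fictitious play process* of Schoenmakers et al. (2007) produces pure stationary strategies $a(n)$ for player 1 and $b(n)$ for player 2, with statewise averages

$$f(n)=\frac1n\sum_{m=1}^n a(m),\qquad g(n)=\frac1n\sum_{m=1}^n b(m).$$

Both $a(1)$ and $b(1)$ select the first action in every state. For $n\ge1$, $a(n+1)$ is a best reply to $g(n)$ and $b(n+1)$ is a best reply to $f(n)$. Ties may be broken in any way. The process *converges* if $(f(n),g(n))$ has a limit.

With a single state this is the process of Brown (1951). Robinson (1951) proved that it approaches the set of equilibria in zero-sum matrix games, and Shapley (1964) found a $3\times3$ bimatrix game in which it does not. General results on cycles of the continuous-time process are due to Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026). For stochastic games, Schoenmakers et al. (2007) gave a $2\times2\times2$ counterexample. They identify a cycle of eight pairs of strategies, introduce auxiliary trajectories through four best reply regions, and compute their return map. They then find a stable orbit and show that the discrete process stays outside it.

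In this paper we prove their theorem directly. The example and the cycle are theirs, but none of their results is assumed. We borrow two elementary observations about bimatrix games. The first is that the best reply payoff against the empirical frequencies is at least the average payoff obtained so far (Monderer et al. 1997). The second is the improvement principle: a player switches only to a strategy that does at least as well against the opponent's latest choice (Monderer and Sela 1997). Combining them is a known way to treat Shapley's example, and both are proved in Lemma 1 below.

What we add is the observation that this method also settles the stochastic game. Along the cycle, player 1 always earns more than the mean reward of her four pure stationary strategies. At a limit, each of the four would have to earn more than their mean.

## 2 The example

The game of Schoenmakers et al. (2007) has the payoffs

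$$
\begin{array}{c}
\begin{array}{|c|c|}\hline 2,\,1&4,\,0\\\hline 0,\,0&7,\,1\\\hline\end{array}\\ \text{state 1}
\end{array}
\qquad\qquad
\begin{array}{c}
\begin{array}{|c|c|}\hline 0,\,1&2,\,0\\\hline 2,\,0&4,\,1\\\hline\end{array}\\ \text{state 2}
\end{array}
$$

Player 1 chooses the row and player 2 the column. From either state, play moves to state 1 with probability $0.9$ after the top row and $0.1$ after the bottom row, and otherwise to state 2. Thus the game is irreducible, player 1 is the single controller, and the transitions are state independent.

We identify a stationary strategy with the point of $[0,1]^2$ whose coordinate $s$ is the probability of the first action in state $s$. For either player the pure stationary strategies are the corners

$$h_1=(1,1),\quad h_2=(1,0),\quad h_3=(0,0),\quad h_4=(0,1),$$

with indices read modulo 4. Under stationary strategies $f$ and $g$, state 1 is left with probability $(9-8f_1)/10$ and state 2 with probability $(1+8f_2)/10$. Hence, from either initial state,

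$$\gamma_i(f,g)=\frac{(1+8f_2)\,r_{i,1}(f_1,g_1)+(9-8f_1)\,r_{i,2}(f_2,g_2)}{(1+8f_2)+(9-8f_1)},\tag{1}$$

where $r_{i,s}(f_s,g_s)$ is the expected payoff in state $s$.

Player 2 is paid for matching the action of player 1 and has no influence on the positive weights in (1). So $g$ is a best reply to $f$ if and only if, in both states,

$$g_s=1\ \text{ whenever } f_s>\tfrac12,\qquad g_s=0\ \text{ whenever } f_s<\tfrac12.\tag{2}$$

For player 1, formula (1) gives the four functions on the left below. Subtracting their mean, $83-35g_1-20g_2$, defines the functions on the right, which rank the corners in the same way.

$$
\begin{aligned}
20\gamma_1(h_1,g)&=76-36g_1-4g_2, &\qquad u(h_1,g)&=-7-g_1+16g_2,\\
20\gamma_1(h_2,g)&=80-20g_1-20g_2, & u(h_2,g)&=-3+15g_1,\\
20\gamma_1(h_3,g)&=86-14g_1-36g_2, & u(h_3,g)&=3+21g_1-16g_2,\\
20\gamma_1(h_4,g)&=90-70g_1-20g_2, & u(h_4,g)&=7-35g_1.
\end{aligned}
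$$

For every $g$ we have

$$\sum_{k=1}^4u(h_k,g)=0\qquad\text{and}\qquad u(h_2,g)=\tfrac34\bigl(u(h_1,g)+u(h_3,g)\bigr).\tag{3}$$

**Table 1** The values $u(a,b)$. The cells $(h_k,h_k)$ and $(h_{k+1},h_k)$ are bold.

| | $b=h_1$ | $b=h_2$ | $b=h_3$ | $b=h_4$ |
|---|---:|---:|---:|---:|
| $a=h_1$ | **8** | −8 | −7 | **9** |
| $a=h_2$ | **12** | **12** | −3 | −3 |
| $a=h_3$ | 8 | **24** | **3** | −13 |
| $a=h_4$ | −28 | −28 | **7** | **7** |

We check that the only stationary equilibrium is $f^*=(\frac12,\frac12)$, $g^*=(\frac15,\frac9{20})$. The numerator and the positive denominator of (1) are affine in each of $f_1,f_2$. So $\gamma_1(f,g)$ is an average, with positive weights, of the rewards $\gamma_1(h_k,g)$ at the corners of the smallest face of the square containing $f$. Thus $f$ is a best reply exactly when all these corners are. There are two cases.

- If $f$ is interior, it is a best reply exactly when the four numbers $u(h_k,g)$ are equal, hence zero. This means $g=g^*$. By (2), $g^*$ is a best reply exactly when $f=f^*$.
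- Otherwise $f$ lies on a side $[h_k,h_{k+1}]$, which we choose so that $f\ne h_{k+1}$. By (2), any best reply $g$ lies on the same side. There $u(h_{k+1},g)>u(h_k,g)$, since Table 1 shows this at both endpoints. So $f$ is not a best reply to $g$.

We can now state the main theorem.

**Theorem** *Fictitious play need not converge in $2\times2\times2$ stochastic games with limiting average rewards, even if the game is irreducible and has a single controller, state independent transitions and a unique stationary equilibrium. Specifically, in the game above, starting from $a(1)=b(1)=h_1$, the sequence $g(n)$ has no limit, however ties are broken.*

The proof in the next section rests on the fact that the process visits only bold cells, all of whose entries are at least 3.

## 3 The proof

For each corner $h$ put $U_0(h)=0$ and

$$U_n(h)=\sum_{m=1}^n u(h,b(m))=n\,u(h,g(n)),$$

where the last equality holds because $u(h,\cdot)$ is affine. Let $M_n=\max_kU_n(h_k)$. Then $M_0=0$, and the best reply rule gives $U_n(a(n+1))=M_n$ for all $n\ge0$.

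**Lemma 1** *For every $n\ge1$,*

$$u(a(n),b(n))\ \le\ M_n-M_{n-1}\ \le\ u(a(n+1),b(n)).$$

*Proof* The left-hand side equals $U_n(a(n))-M_{n-1}$, and $U_n(a(n))\le M_n$. The right-hand side equals $M_n-U_{n-1}(a(n+1))$, and $U_{n-1}(a(n+1))\le M_{n-1}$. □

**Lemma 2** *For every $n\geq1$ the cell $(a(n),b(n))$ is bold and $M_n\ge3n$. At each step the cell stays put or advances one place in the cycle*

$$\cdots\to(h_k,h_k)\to(h_{k+1},h_k)\to(h_{k+1},h_{k+1})\to\cdots$$

*Proof* The first cell is bold. Suppose that the first $n$ cells are bold. Summing the left inequality of Lemma 1 gives $M_n\ge3n$. It remains to determine the next cell.

If $a(n)$ and $b(n)$ use the same action in some state, then $b(n+1)$ keeps it. Indeed, by (2) player 1 used that action there in at least half of the first $n-1$ steps, and therefore in more than half of the first $n$.

*Case 1: the cell is $(h_{k+1},h_k)$.* Its entry is the strict maximum of its column, so $a(n+1)=h_{k+1}$ by Lemma 1. Player 2 keeps the coordinate shared by $h_k$ and $h_{k+1}$, so $b(n+1)\in\{h_k,h_{k+1}\}$.

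*Case 2: the cell is $(h_k,h_k)$.* Player 2 keeps both coordinates, so $b(n+1)=h_k$. By Lemma 1 and Table 1, either $a(n+1)\in\{h_k,h_{k+1}\}$, as required, or $k=1$ and $a(n+1)=h_3$. In the latter event both bounds in Lemma 1 equal 8, so $U_n(h_1)=U_n(h_3)=M_n$. Then (3) gives $U_n(h_2)=\frac32M_n>M_n$, which is impossible. □

*Proof of main theorem* Suppose the process stayed in one cell $(a,b)$ forever. Then $(f(n),g(n))\to(a,b)$, and by continuity of (1) this pair would be a pure stationary equilibrium. There is none, so by Lemma 2 the process goes round the cycle infinitely often.

Hence for each $k$ there are infinitely many $n$ with $a(n+1)=h_k$, and for these $n$

$$u(h_k,g(n))=M_n/n\ge3.$$

A limit $g$ of $g(n)$ would therefore satisfy $u(h_k,g)\ge3$ for all four $k$. But by (3) these four numbers sum to zero. □

## 4 Concluding remarks

The proof also keeps the process away from the equilibrium at every step. Each $u(h_k,\cdot)$ vanishes at $g^*$, and the absolute values of its coefficients of $g_1$ and $g_2$ sum to at most 37. So $M_n\ge3n$ yields $\|g(n)-g^*\|_\infty\ge\frac3{37}$ for all $n$. The stable orbit computed by Schoenmakers et al. (2007) gives finer information on the position of $g(n)$. We do not recover that orbit, and the theorem does not need it.

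Passing from $\gamma_1$ to $u$ leaves the best replies of player 1 unchanged, but makes every cell of the cycle better for her than the equilibrium. Ostrovski and van Strien (2013) use changes of payoffs of this kind to compare continuous-time fictitious play with equilibrium play in bimatrix games.

## References

Biggar O, Papadimitriou C (2026) Computing stable limit cycles of learning in games. arXiv:2602.11315

Brown GW (1951) Iterative solution of games by fictitious play. In: Koopmans TC (ed) Activity analysis of production and allocation. Wiley, New York, pp 374–376

Hordijk A, Vrieze OJ, Wanrooij GL (1983) Semi-Markov strategies in stochastic games. Int J Game Theory 12:81–89

Krishna V, Sjöström T (1998) On the convergence of fictitious play. Math Oper Res 23:479–511

Monderer D, Samet D, Sela A (1997) Belief affirming in learning processes. J Econ Theory 73:438–452

Monderer D, Sela A (1997) Fictitious play and no-cycling conditions. Discussion paper, Technion and University of Mannheim

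Ostrovski G, van Strien S (2013) Payoff performance of fictitious play. arXiv:1308.4049

Robinson J (1951) An iterative method of solving a game. Ann Math 54:296–301

Schoenmakers G, Flesch J, Thuijsman F (2007) Fictitious play in stochastic games. Math Meth Oper Res. DOI 10.1007/s00186-007-0158-9

Shapley LS (1964) Some topics in two-person games. In: Dresher M, Shapley LS, Tucker AW (eds) Advances in game theory. Princeton University Press, Princeton, pp 1–28
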